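# Finite length of the inertial Popov iterates for pseudomonotone equilibrium problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when the inertial Popov subgradient extragradient method of Rehman et al. satisfies $\sum_k|u_{k+1}-u_k|<\infty$ on a pseudomonotone Lipschitz-type equilibrium problem in $\mathbb R^n$. Our criteria concern the field $A(x)=\nabla_2F(x,x)$ at the limit $u^*$. Let the bifunction $F$ be real-analytic and the feasible set semialgebraic. If $F$ is pseudomonotone on a neighbourhood of $u^*$, the length is finite unless $A$ vanishes to third order at $u^*$. A planar field vanishing to exactly third order gives infinite length. If $F$ is pseudomonotone only on the feasible set, and this set has interior points, then $A(u^*)\ne0$ is sufficient but $DA(u^*)\neq0$ is not. In both positive cases we show that pseudomonotonicity improves, near $u^*$, to the inequality $F(x,y)+F(y,x)\le\Lambda|x-y|\,|F(x,y)|$. An error bound of order $q>1$ then gives the rate $k^{-1/(q-1)}$ up to a logarithmic factor. This exponent is optimal in general, and it is twice the exponent available for arbitrary pseudomonotone problems.

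**MSC:** 47J25; 47H05; 90C33; 32B20

**Keywords:** Equilibrium problem; Pseudomonotone bifunction; Inertial Popov method; Finite length; Subanalytic set

## 1 Introduction

Let $K\subset\mathbb R^n$ be nonempty, closed and convex, and let $F:\mathbb R^n\times\mathbb R^n\to\mathbb R$ vanish on the diagonal. The *equilibrium problem* asks for $u^*\in K$ with
$$F(u^*,y)\ge0,\qquad\forall y\in K.\tag{EP}$$
We write $S$ for its solution set and $|\cdot|$ for the Euclidean norm. The following conditions are in force throughout.

(F1) $S\neq\emptyset$.

(F2) $F$ is *pseudomonotone* on $K$: if $x,y\in K$ and $F(x,y)\ge0$, then $F(y,x)\le0$.

(F3) There are $k_1,k_2>0$ such that, for $x,y\in K$ and $z\in\mathbb R^n$,
$$F(x,z)\le F(x,y)+F(y,z)+k_1|x-y|^2+k_2|y-z|^2 .$$

(F4) $F$ is continuous.

(F5) $F(x,\cdot)$ is convex for every $x$.

These are essentially the hypotheses of Rehman et al. [12] in finite dimension. We assume continuity in place of upper semicontinuity, and we let $z$ lie outside $K$ in (F3) because the iterates may do so. The choice $F(x,y)=\langle A(x),y-x\rangle$, with $A$ Lipschitz and pseudomonotone, gives a variational inequality.

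Popov's method [11] was carried over to (EP) by Lyashko and Semenov [8]. Yang [17] studied a version with a half-space and adaptive stepsizes, and [12] added an inertial term. Formula (3.33) of [12] asserts that
$$\sum_k|u_{k+1}-u_k|<\infty .\tag{1.1}$$
The estimate preceding that formula controls only the sum of the squares, which is all that the convergence argument needs. Property (1.1) is nevertheless worth deciding. The experiments in [12] measure the error by $|u_{k+1}-u_k|$, and the tails of the series (1.1) bound the true error.

For descent methods on tame functions, (1.1) follows from the Łojasiewicz gradient inequality [1]. Problem (EP) has no objective function, and the usual substitute is Fejér monotonicity together with an error bound $\operatorname{dist}(x,S)^q\le C\cdot\text{residual}(x)$. For $q=1$ this gives linear convergence [14]. For $q>1$ it gives the rate $k^{-1/(2q-2)}$, proved for averaged operators by Borwein, Li and Tam [4]. That rate implies (1.1) only when $q<2$. We are led to the following question.

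> *For which pseudomonotone problems do the inertial Popov iterates have finite length, whatever the order of the error bound?*

Our answer passes through a quantitative form of pseudomonotonicity at a point $u^*$: for some $\Lambda\ge0$,
$$F(x,y)+F(y,x)\le\Lambda\,|x-y|\,|F(x,y)|\qquad\text{for all }x,y\in K\text{ near }u^*.\tag{M}$$
Monotone bifunctions satisfy (M) with $\Lambda=0$. Our concern is with bifunctions that are not monotone. With $A(x)=\nabla_2F(x,x)$, the contributions are as follows.

(i) For sufficiently smooth $F$, pseudomonotonicity implies (M) at a solution $u^*$ in two cases (Theorem 3.3). In the first, $K$ has interior points and $A(u^*)\ne0$. In the second, $F$ is pseudomonotone on a neighbourhood of $u^*$ and $A$ does not vanish to third order there. This strengthens the classical condition that $DA(x)$ be positive semidefinite on $A(x)^\perp$ [6, 7].

(ii) For subanalytic data, (M) at the limit implies (1.1) and the rate $k^{-1/(q-1)}$, up to a logarithmic factor (Theorem 3.6). The whole parameter range of [12, Theorem 3.4] and both of its stepsize rules are covered.

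(iii) Examples show that (1.1) can fail for analytic data, that the order three and the neighbourhood in (i) are needed, and that the exponent in (ii) cannot be raised. Another example shows that the problems covered need not become monotone after multiplication by a positive function.

Section 2 collects the tools, Section 3 contains the method and the proofs, and Section 4 gives the examples.

## 2 Preliminaries

The letters $c,C$ denote positive constants that may change from line to line. They may depend on the problem and on the run of the algorithm. The first lemma is the standard optimality condition for a proximal step.

**Lemma 2.1** *Let $f:\mathbb R^n\to\mathbb R$ be convex, and let $u$ minimize $f+\frac12|\cdot-w|^2$ over a closed convex set $D$. Then $w-\omega-u$ lies in the normal cone $N_D(u)$ for some $\omega\in\partial f(u)$. Hence $f(y)-f(u)\ge\langle w-u,y-u\rangle$ for all $y\in D$.*

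We call a set or function *definable* if it is globally subanalytic. Examples are semialgebraic sets, bounded subanalytic sets, and restrictions of continuous subanalytic functions, in particular real-analytic ones, to closed balls.

**Lemma 2.2** ([15, 16])

(i) *A set described by a first-order formula in definable sets is definable. A definable family of nonempty sets has a definable selection.*

(ii) *A definable map $x:(0,1)\to\mathbb R^l$ is a convergent Puiseux series near $0$. So either it vanishes near $0$, or there are $a\in\mathbb Q$ and $x_0\neq0$ such that*
$$x(s)=s^a(x_0+o(1)),\qquad s\dot x=ax+o(|x|),\qquad s^2|\ddot x|\le C|x| .$$

(iii) *If $f_1,f_2$ are continuous and definable on a compact set, and $f_1$ vanishes wherever $f_2$ does, then $|f_1|^q\le C|f_2|$ for some $q>1$.*

The *residual* of $x\in K$ is
$$R(x)=\Big|x-\operatorname*{arg\,min}_{y\in K}\big\{F(x,y)+\tfrac12|y-x|^2\big\}\Big| .$$
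It is continuous and vanishes exactly on $S$. An *error bound of order $q>1$* holds at $u^*\in S$ if
$$\operatorname{dist}(x,S)^q\le CR(x)\qquad\text{for all }x\in K\text{ near }u^*.\tag{2.1}$$
If $K$ and $F$ are subanalytic, then (2.1) holds for some $q$ by Lemma 2.2(iii).

## 3 Main results

The following scheme is Algorithm 2 of [12], with $\mu=(2-\sqrt2-\theta)\varrho$ in the notation used there and without the stopping test. Taking $p_k=0$ gives Algorithm 1 of [12].

---

**Algorithm 1** (Inertial Popov subgradient extragradient method)

**STEP 0.** Take $u_{-1},u_0\in\mathbb R^n$, $v_0\in K$, $\lambda_0=\lambda_1>0$, a summable sequence $p_k\ge0$ and a convergent sequence $\alpha_k$, with
$$0\le\alpha_k\le\bar\alpha<\sqrt5-2,\qquad 0<\mu<\frac{1-4\bar\alpha-\bar\alpha^2}{2-\bar\alpha+2\bar\alpha^2+\bar\alpha^3}.\tag{3.1}$$
Write $w_k=u_k+\alpha_k(u_k-u_{k-1})$. Let $u_1$ minimize $\lambda_0F(v_0,\cdot)+\frac12|\cdot-w_0|^2$ over $K$. For $k\geq 1$, repeat the following steps.

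**STEP 1.** Let $v_k$ minimize $\lambda_kF(v_{k-1},\cdot)+\frac12|\cdot-w_k|^2$ over $K$. Pick $\omega\in\partial_2F(v_{k-1},v_k)$ with $w_k-\lambda_k\omega-v_k\in N_K(v_k)$, and set
$$H_k=\{y:\langle w_k-\lambda_k\omega-v_k,\,y-v_k\rangle\le0\}\supset K .$$

**STEP 2.** Let $u_{k+1}$ minimize $\lambda_kF(v_k,\cdot)+\frac12|\cdot-w_k|^2$ over $H_k$.

**STEP 3.** With $\Gamma_k=F(v_{k-1},u_{k+1})-F(v_{k-1},v_k)-F(v_k,u_{k+1})$, set
$$\lambda_{k+1}=\min\Big\{\lambda_k+p_k,\ \mu\,\frac{|v_k-v_{k-1}|^2+2|u_{k+1}-v_k|^2}{4\Gamma_k}\Big\},$$
omitting the second entry if $\Gamma_k\le0$.

---

Put
$$s_k=u_{k+1}-u_k,\qquad e_k=v_k-u_{k+1},\qquad\rho_k^2=|s_k|^2+|e_k|^2+|s_{k-1}|^2+|e_{k-1}|^2 .$$
We remove the inertia by a change of variables of the kind used in [2]:
$$\beta_k=\sum_{j\ge0}\alpha_k\cdots\alpha_{k+j},\quad z_k=u_k+\beta_ks_{k-1},\quad h_k=(1+\beta_{k+1})\lambda_k,\quad g_k=\frac{w_k-u_{k+1}}{\lambda_k}.$$
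Since $\beta_k=\alpha_k(1+\beta_{k+1})$, we have $z_{k+1}=z_k-h_kg_k$. The next lemma shows that, up to a telescoping term, this is a relative-error step in the sense of Solodov and Svaiter [13].

**Lemma 3.1** *The sequence $h_k$ has a positive limit, and $|g_k|+|z_k-v_k|\le C\rho_k$. There are $\vartheta\in(0,1]$ and numbers $\epsilon_k,E_k\in[0,C\rho_k^2]$ such that, for all large $k$,*
$$F(v_k,y)\ge\langle g_k,y-v_k\rangle-\frac{\epsilon_k}{1+\vartheta},\qquad\forall y\in K,\tag{3.2}$$
$$h_k\Big(\epsilon_k+\Big\langle g_k,\,v_k-\frac{z_k+z_{k+1}}2\Big\rangle\Big)\le E_k-E_{k+1}-c\rho_k^2 .\tag{3.3}$$

*Proof* By (F3), $\lambda_k\ge\min\{\lambda_0,\mu/\max(4k_1,2k_2)\}$. As $\lambda_{k+1}\le\lambda_k+p_k$, the stepsizes have a positive limit. Let $\alpha=\lim\alpha_k$, so that $\beta_k\to\beta=\alpha/(1-\alpha)$. The first sentence of the lemma follows.

Set $\epsilon_k^0=\langle g_k,u_{k+1}-v_k\rangle-F(v_k,u_{k+1})$. Lemma 2.1 gives $F(v_k,y)\ge\langle g_k,y-v_k\rangle-\epsilon^0_k$ on $H_k\supset K$, and $y=v_k$ shows that $\epsilon_k^0\ge0$. Since $u_{k+1}\in H_k$,
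$$\langle w_k-v_k,u_{k+1}-v_k\rangle\le\lambda_k\langle\omega,u_{k+1}-v_k\rangle\le\lambda_k\big(\Gamma_k+F(v_k,u_{k+1})\big).$$
Write $s,e,s',e'$ for $s_k,e_k,s_{k-1},e_{k-1}$. The last inequality, Step 3 and $\lambda_k/\lambda_{k+1}\to1$ give
$$2\lambda_k\epsilon_k^0\le-2|e|^2+2\lambda_k\Gamma_k\le-(2-\mu)|e|^2+\tfrac\mu2|s+e-e'|^2+o(\rho_k^2).$$
In particular $\epsilon_k^0\le C\rho_k^2$.

Let $X_k=2\lambda_k\epsilon_k^0+\lambda_k\langle g_k,2v_k-z_k-z_{k+1}\rangle$ and $\xi=s+e-\alpha s'$. We have
$$\lambda_kg_k=\alpha_ks'-s,\qquad 2v_k-z_k-z_{k+1}=2e+(1-\beta_{k+1})s-\beta_ks' .$$
Expanding the inner product, we obtain
$$X_k\le-|\xi|^2-(1-\mu)|e|^2+\tfrac\mu2|\xi+\alpha s'-e'|^2+\beta|s|^2-\alpha^2\beta|s'|^2+o(\rho_k^2).$$

The bound on $\mu$ in (3.1) is equivalent to
$$\tfrac12\big(1-\mu(2+\bar\alpha)\big)(1-\bar\alpha)^2>(1+\mu)\bar\alpha(1+\bar\alpha),$$
and this persists when $\bar\alpha$ is lowered to $\alpha$. Choose $0<\zeta<1-\mu(2+\alpha)$ with $\frac\zeta2(1-\alpha)^2>(1+\mu)\alpha(1+\alpha)$. As in [12], we use
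$$\tfrac12|\xi+\alpha s'-e'|^2\le|\xi|^2+(1+\alpha)(|e'|^2+\alpha|s'|^2),$$
$$|\xi|^2+|e|^2\ge\tfrac12|s-\alpha s'|^2\ge\tfrac12(1-\alpha)(|s|^2-\alpha|s'|^2).$$
These yield $X_k\le-a_1|s|^2+a_2|s'|^2-b_1|e|^2+b_2|e'|^2+o(\rho_k^2)$, where
$$a_1=\tfrac\zeta2(1-\alpha)-\beta,\qquad a_2=\tfrac\zeta2\alpha(1-\alpha)-\alpha^2\beta+\mu\alpha(1+\alpha),$$
$$b_1=1-\mu-\zeta,\qquad b_2=\mu(1+\alpha).$$
The choice of $\zeta$ gives $a_1>a_2\ge0$ and $b_1>b_2>0$. Hence (3.3) holds for $\epsilon_k^0$ with
$$E_k=\tfrac{1+\beta}4\big((a_1+a_2)|s_{k-1}|^2+(b_1+b_2)|e_{k-1}|^2\big).$$
Since $\epsilon_k^0\le C\rho_k^2$, it also holds, with a smaller $c$, for $\epsilon_k=(1+\vartheta)\epsilon_k^0$ when $\vartheta$ is small. □

**Lemma 3.2** *The sequences $u_k,v_k,z_k$ converge to a point $u^*\in S$. Put*
$$r_k=\sup_{j\ge k}\big(|z_j-u^*|+|v_j-u^*|+\rho_j\big).$$
*If (2.1) holds at $u^*$, then $r_k\le C\rho_k^{1/q}$ and $r_k\le Ck^{-1/(2q-2)}$ for large $k$.*

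*Proof* For $y\in S$, (F2) and (3.2) give $\langle g_k,y-v_k\rangle\le\epsilon_k$. With (3.3) this becomes
$$\tfrac12|z_{k+1}-y|^2+E_{k+1}+c\rho_k^2\le\tfrac12|z_k-y|^2+E_k .\tag{3.4}$$
So $\sum\rho_k^2<\infty$, and $|z_k-y|$ converges for each $y\in S$. Every cluster point lies in $S$ by (3.2) and (F4). This proves convergence.

Let $y$ be the minimizer in the definition of $R=R(v_k)$. Lemma 2.1 and (3.2) give $R^2\le-F(v_k,y)\le|g_k|R+\epsilon_k$, so $R(v_k)\le C\rho_k$. Now apply (3.4), from index $k$ on, to a point of $S$ nearest to $z_k$. This gives
$$r_k\le C\big(\operatorname{dist}(z_k,S)+\rho_k\big)\le C\rho_k^{1/q}.$$
Also $\sum_{j\ge k}\rho_j^2\le Cr_k^2$, and therefore $r_{2k}\le C(r_k/\sqrt k)^{1/q}$. The numbers $y_k=k^{1/(2q-2)}r_k$ thus satisfy $y_{2k}\le Cy_k^{1/q}$. They are bounded along the powers of two, and $r_k$ is nonincreasing. □

We next show that pseudomonotonicity improves itself. This statement involves neither the algorithm nor subanalyticity. The argument under (N2) is a nonlinear relative of the S-lemma [10].

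**Theorem 3.3** *Let $u^*\in K$. Suppose that $G=\nabla_2F$ exists and is Lipschitz near $(u^*,u^*)$, and put $A(x)=G(x,x)$. Then (M) holds at $u^*$ under either of the following conditions.*

(N1) *$\langle A(u^*),y_0-u^*\rangle>0$ for some $y_0\in K$.*

(N2) *$F$ is pseudomonotone on a neighbourhood of $u^*$ in $\mathbb R^n$, $G$ is of class $C^3$ near $(u^*,u^*)$, and $A(x)$ is not $O(|x-u^*|^3)$.*

*Proof* Put $\Sigma(x,y)=F(x,y)+F(y,x)$ and $x_t=x+t(y-x)$. Near $u^*$,
$$F(x,y)=\int_0^1\langle G(x,x_t),y-x\rangle\,dt,\qquad\Sigma(x,y)=-\int_0^1\langle G(y,x_t)-G(x,x_t),y-x\rangle\,dt.\tag{3.5}$$

*Condition (N1).* Let $\gamma=\langle A(u^*),y_0-u^*\rangle$ and $\xi=|x'-x|+|y'-y|$. As the four points tend to $u^*$, (3.5) gives $|F(x,y)|\le C|x-y|$ and
$$F(x',y')-F(x,y)=\langle A(u^*),(y'-y)-(x'-x)\rangle+o(1)\,\xi,$$
$$|\Sigma(x',y')-\Sigma(x,y)|\le C\xi\,(|x-y|+\xi).$$
Let $x,y\in K$ be close to $u^*$. If $F(x,y)\le0$, take $x'=x$ and $y'=y+t(y_0-y)$, which raises $F$ by at least $\gamma t/2$. Otherwise take $y'=y$ and $x'=x+t(y_0-x)$, which lowers $F$ by at least $\gamma t/2$.

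In both cases $F(x',y')=0$ for some $t\in[0,2|F(x,y)|/\gamma]$. Then $x',y'\in K$, so $\Sigma(x',y')\le0$ by (F2). Since $\xi\le C|F(x,y)|\le C|x-y|$, inequality (M) follows.

*Condition (N2).* If $A(u^*)\ne0$, apply the previous case with a small ball in place of $K$.

We claim that $A(u^*)$ and $DA(u^*)$ cannot both vanish. Suppose they do, and let $B(x)=\frac12D^2A(u^*)[x,x]$. By (F5) and pseudomonotonicity, near $u^*$,
$$\langle A(x),y-x\rangle\ge0\ \Longrightarrow\ \langle A(y),y-x\rangle\ge0 .$$
Taking $x=u^*$ gives $\langle B(h),h\rangle\ge0$ for all $h$. This cubic form is odd, so it is zero. Consequently $t\mapsto\langle B(x+th),h\rangle$ is affine, with slope $-\langle B(h),x\rangle$. By the same implication, this function cannot pass from positive to negative values. So $\langle B(h),x\rangle\le0$ for all $x$ and $h$. Thus $B=0$ and $A(x)=O(|x-u^*|^3)$, which is excluded.

It remains to treat the case $M=DA(u^*)\neq0$. Define
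$$\Phi(x,h,s)=\int_0^1\langle G(x,x+tsh),h\rangle\,dt,$$
$$Q(x,h,s)=\int_0^1\!\!\int_0^1\langle D_1G(x+t'sh,x+tsh)h,h\rangle\,dt'\,dt .$$
Both functions are $C^2$. By (3.5), $F(x,x+sh)=s\Phi$ and $\Sigma(x,x+sh)=-s^2Q$. So, for small $s>0$, pseudomonotonicity gives $Q\ge0$ wherever $\Phi=0$. We must prove $Q\ge-C|\Phi|$ for $|h|=1$.

Fix $e$ with $Me\ne0$, and let $f=-LMe$ with $L>0$. For $\sigma=\pm1$, the second derivative of $\sigma\Phi$ at $(u^*,h,0)$ in the direction $(e,\sigma f,0)$ is
$$\sigma\langle D^2A(u^*)[e,e],h\rangle-2L|Me|^2 .$$
Choose $L$ so that this is at most $-3$ for all $|h|\le2$. Consider
$$\phi(\xi)=\sigma\Phi(x+\xi e,h+\sigma\xi f,s),\qquad\psi(\xi)=Q(x+\xi e,h+\sigma\xi f,s).$$
There is $\xi_0>0$ with the following property. Whenever $|x-u^*|\le\xi_0$, $0<s\le\xi_0$ and $|h|=1$, we have $\phi''\le-2$ and $|\psi|+|\psi'|+|\psi''|\le C$ on $[-\xi_0,\xi_0]$, and $\psi\ge0$ at the zeros of $\phi$ in this interval.

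Choose $\sigma$ so that $\phi(0)=|\Phi(x,h,s)|$. We may assume $0<\phi(0)\le\xi_0^2$, since the claim is otherwise immediate. The parabola $\phi(0)+\phi'(0)\xi-\xi^2$ lies above $\phi$ and has roots $-a<0<b$ with $ab=\phi(0)$. By symmetry let $a\le b$. Then $a\le\xi_0$, and $\phi$ has a zero in $[-a,0)$.

If $b>\xi_0$, this zero gives $\psi(0)\ge-Ca\ge-C\phi(0)/\xi_0$. If $b\le\xi_0$, then $\phi$ also has a zero in $(0,b]$. Linear interpolation of $\psi$ between the two zeros then gives $\psi(0)\ge-Cab=-C\phi(0)$. □

Conversely, (M) implies the pseudomonotonicity implication whenever $\Lambda|x-y|\le1$, so nothing is lost locally in passing to (M).

For the next two lemmas, assume that $K$ and $F$ are subanalytic and that (M) holds at the limit $u^*$. Translate so that $u^*=0$. Take a closed ball $U$ about $0$ on which (M) holds and for which $\Lambda\operatorname{diam}U\le\vartheta$. Let $\mathcal G$ be the definable set of triples $P=(v,g,\epsilon)$ with $v\in K\cap U$, $\epsilon\ge0$ and
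$$F(v,y)\ge\langle g,y-v\rangle-\frac{\epsilon}{1+\vartheta},\qquad\forall y\in K\cap U .$$
By (3.2), $(v_k,g_k,\epsilon_k)\in\mathcal G$ for large $k$. For $P,P'\in\mathcal G$ put
$$\delta(P,P')=\epsilon+\epsilon'+\langle g-g',v-v'\rangle .$$
We claim that
$$\Delta(P,P'):=\delta(P,P')+\Lambda\min\{|g|,|g'|\}\,|v-v'|^2\ge0 .\tag{3.6}$$
Indeed, let $X\le F(v,v')$ and $X'\le F(v',v)$ be the lower bounds in the definition of $\mathcal G$. The map $t\mapsto t-\Lambda|v-v'||t|$ is nondecreasing, so (M) gives
$$X+X'\le\Lambda|v-v'||X|\le\Lambda|g||v-v'|^2+\frac{\vartheta\epsilon}{1+\vartheta}.$$
Hence $\delta\ge-\Lambda|g||v-v'|^2$, and (3.6) follows by symmetry.

We shall average (3.6), as in the transportation formula for enlargements of monotone operators [5]. All measures below are finitely supported probability measures on $\mathcal G$. Bars denote means, and $\delta(\nu,\nu')=\iint\delta\,d\nu\,d\nu'$. Direct expansion gives
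$$\delta(\nu,\nu')=\tfrac12\delta(\nu,\nu)+\tfrac12\delta(\nu',\nu')+\langle\bar g-\bar g',\bar v-\bar v'\rangle .\tag{3.7}$$
The minimum in (3.6) lets us separate the variables: for every $y\in\mathbb R^n$,
$$\min\{|g|,|g'|\}\,|v-v'|^2\le2|g'||v-y|^2+2|g||v'-y|^2 .\tag{3.8}$$

The following lemma says that $\mathcal G$ contains no slow rotation with very little dissipation. It was suggested by the scaling argument of Bénilan and Crandall [3], with Puiseux expansions taking the place of homogeneity.

**Lemma 3.4** *There is $m\ge1$ such that, for all small $\kappa>0$ and $s=\kappa^m$, no measures $\nu_0,\nu_1,\nu_2$ and positive numbers $r,d,\tau$ satisfy, for all $i,j$,*
$$|\bar v_i|\le r\le s,\qquad\tau\ge\frac1s,\qquad\int|g|\,d\nu_i\le d,\qquad\int|v-\bar v_0|^2d\nu_i\le\tau^2d^2,\tag{3.9}$$
$$\delta(\nu_i,\nu_j)\le\frac{s\tau^2d^3}{r},\qquad\langle\bar g_1-\bar g_0,\bar v_2-\bar v_0\rangle\ge\kappa\tau d^2 .\tag{3.10}$$

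*Proof* The conditions involve a measure only through the means of $v$, $g$, $\epsilon+\langle g,v\rangle$, $|g|$ and $|v|^2$. These moment vectors fill the convex hull of a definable set, which is definable by Carathéodory's theorem.

Treat $s$ as a free parameter. The conditions weaken as $s$ grows. Let $s_*(\kappa)$ be the infimum of those $s\in(0,1]$ for which they can be met, with $s_*=1$ if there is no such $s$. This function is definable. If it is positive, then Lemma 2.2(ii) gives $s_*(\kappa)>\kappa^m$ for some $m$ and all small $\kappa$, as required.

Suppose instead that $s_*(\kappa)=0$ for some $\kappa$. Constants may now depend on $\kappa$. Choose the moment vectors and $r,d,\tau$ as definable functions of $s$, and let $s\to0$. Put $\varepsilon=s\tau^2d^3/r$. The second inequality in (3.10) gives $\kappa\tau d\le4r$. Therefore
$$\tau^2d^3\le\varepsilon,\qquad\varepsilon=o(\tau d^2),\qquad\varepsilon=o(rd),\qquad\sqrt{\varepsilon rd}=o(\tau d^2).$$

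For $|t|\le\frac12$ let $s'=(1+t)s$ and
$$\Psi_{ij}(t)=\langle\bar g_i(s')-\bar g_j(s),\,\bar v_i(s')-\bar v_j(s)\rangle .$$
By Lemma 2.2(ii), the values of $r,d,\tau,\varepsilon$ at $s'$ and at $s$ are comparable. Moreover $|\bar v_0(s')-\bar v_0(s)|\le C|t|r$ and $|\Psi_{ij}''|\le Crd$. Using (3.6) and (3.8) with $y=\bar v_0(s)$, we get
$$\delta(\nu_i(s'),\nu_j(s))\ge-Cd(\tau^2d^2+t^2r^2)\ge-C(\varepsilon+t^2rd).$$
With (3.7) and (3.10), this gives
$$|\Psi_{ij}(0)|\le C\varepsilon,\qquad\Psi_{ij}(t)\ge-C(\varepsilon+t^2rd).$$
Taylor's formula at $t=\pm\sqrt{\varepsilon/(rd)}$ now yields $|\Psi_{ij}'(0)|\le C\sqrt{\varepsilon rd}$.

Let $x_i=\bar v_i-\bar v_0$ and $f_i=\bar g_i-\bar g_0$, so that $|x_i|\le\tau d$ and $|f_i|\le2d$. Then
$$\langle f_1,x_2\rangle+\langle f_2,x_1\rangle=(\Psi_{10}+\Psi_{20}-\Psi_{12})(0)=o(\tau d^2),$$
$$\langle s\dot f_1,x_2\rangle+\langle f_2,s\dot x_1\rangle=(\Psi_{10}'-\Psi_{12}'+\Psi_{02}')(0)=o(\tau d^2).$$
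Since $\langle f_1,x_2\rangle\ge\kappa\tau d^2$, we have $|f_1|\asymp d$, and the first relation gives $|x_1|\asymp\tau d$. As $\tau\to\infty$, the leading exponents $a$ of $x_1$ and $b$ of $f_1$ are different. The second relation reads $b\langle f_1,x_2\rangle+a\langle f_2,x_1\rangle=o(\tau d^2)$. Hence $(b-a)\langle f_1,x_2\rangle=o(\tau d^2)$, a contradiction. □

We now pass to continuous time. Let $t_k=\sum_{1\le j<k}h_j\asymp k$. On $[t_k,t_{k+1})$, let $P(t)=(v(t),g(t),\epsilon(t))$, $\rho(t)$ and $r(t)$ take their values at index $k$. Let $z(t)$ interpolate the points $z_k$ linearly. Then $\dot z=-g$ and $|g|+|v-z|\le C\rho$. For an interval $I$, let $3I$ be the concentric interval of triple length, and put
$$\ell(I)=\Big(|I|\int_I\rho^2\Big)^{1/2}\ge\int_I\rho .$$

**Lemma 3.5** *There are $C_0$ and $t_*$ such that every interval $I$ with $3I\subset[t_*,\infty)$ and $\ell(3I)\le\min\{1,6\ell(I)\}$ satisfies*
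$$\ell(I)\le C_0\log^{2m}(2+|I|)\;r(\inf3I).$$

*Proof* Write $T=|I|$ and $r=r(\inf3I)$. We can make $r$ small by taking $t_*$ large. As $\ell(I)\le Tr$, we may assume that $T$ is large, and also that $\ell(I)>0$. Shift time so that $3I=[0,3T]$, and put $d^2=\frac1T\int_0^{3T}\rho^2$. Then
$$\ell(I)\le Td,\qquad\int_I\rho^2\ge\frac{Td^2}{12},\qquad\int_0^{3T}\rho\le1 .$$
Let $\phi$ be a $(3/T)$-Lipschitz function with values in $[0,1]$, equal to $1$ on $[2T/3,2T]$ and supported in $[T/3,7T/3]$. Write $\mathbb Ef=\frac1T\int\phi f$ and $\|f\|^2=\mathbb E|f|^2$.

*Step 1: an averaged energy inequality.* Put $\gamma=\epsilon+\langle g,v-z\rangle$. Then $|\gamma|\le C\rho^2$, and the integral of $\gamma$ over $[t_k,t_{k+1}]$ is the left side of (3.3). Let $w\ge0$ be Lipschitz and supported in $[T/3,8T/3]$. Freezing $w$ on each step and summing by parts gives
$$\int w\gamma\le-c\int w\rho^2+C\operatorname{Lip}(w)\,Td^2 .\tag{3.11}$$

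Let $\chi$ be a probability density on $[0,L]$, where $1\le L\le T/3$. Write $\bar f(t)=\int f(t+\sigma)\chi(\sigma)\,d\sigma$, and let $\nu_t$ be the law of $P(t+\sigma)$ when $\sigma$ has density $\chi$. Put
$$\mathcal D(t)=\iint\Delta\,d\nu_t\,d\nu_t\ge0,\qquad V=\overline{|z|^2}-|\bar z|^2 .$$
From $\dot z=-g$ we obtain
$$0\le V(t)\le L\int_t^{t+L}|g|^2,\qquad\delta(\nu_t,\nu_t)=2\bar\gamma-V'+2\langle\bar g,\bar z-\bar v\rangle .$$
Apply (3.8) with $y=\bar z$, and recall that $\rho\le r$. This gives
$$\mathcal D\le2\bar\gamma-V'+C_1\bar\rho\,V+C|\bar g|\,\bar\rho+Cr\,\overline{\rho^2}.\tag{3.12}$$

The term $C_1\bar\rho V$ comes from the lack of monotonicity, and an integrating factor removes it. Let $W(t)=\exp(-C_1\int_0^t\bar\rho)$. On the support of $\phi$ we have $e^{-C_1}\le W\le1$, and
$$\int\phi W\,(-V'+C_1\bar\rho V)=\int\phi'WV\le CL^2d^2 .$$
Also $\int\phi W\bar\gamma=\int w\gamma$ for $w=(\phi W)*\chi$. This weight is at least $e^{-C_1}$ on $I$, and $\operatorname{Lip}(w)\le C(1/T+r)$. Multiply (3.12) by $\phi W$, integrate, and use (3.11). Since $1/T+r$ is small, we obtain
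$$\mathbb E\mathcal D+d^2\le C_2\Big(\frac{L^2d^2}T+d\,\|\bar g\|\Big),\tag{3.13}$$
with $C_2$ independent of $\chi$ and $I$.

*Step 2: a scale at which the velocity oscillates.* Let $\chi_\tau(\sigma)=\tau^{-2}(\tau-|\sigma-\tau|)_+$, and let $g_\tau$ be the average of $g$ against $\chi_\tau$. For $\tau_0=\sqrt{T/(8C_2)}$, (3.13) gives $\|g_{\tau_0}\|\ge d/(2C_2)$.

Choose $J$ with $\tau_J=2^J\tau_0\in(T/24,T/12]$. Integration by parts gives $|g_\tau|\le2r/\tau$, so $\|g_{\tau_J}\|\le Cr/T$. If $\|g_{\tau_J}\|\ge d/(4C_2)$, then $Td\le Cr$ and we are done. Otherwise the triangle inequality provides $\tau=2^j\tau_0$, with $0\le j<J$, such that
$$H=g_{2\tau}-g_\tau\quad\text{satisfies}\quad\|H\|\ge\frac{cd}{\log T}.$$
With $\psi=\chi_{2\tau}-\chi_\tau$ we have
$$H(t)=\int\psi(\sigma)g(t+\sigma)\,d\sigma=\int\psi'(\sigma)z(t+\sigma)\,d\sigma .\tag{3.14}$$

*Step 3: three measures.* Now let $\chi$ be the uniform density on $[0,4\tau]$. Since $\|\bar g\|\le Cd$ and $\tau^2\ge cT$, (3.13) gives $\mathbb E\mathcal D\le C\tau^2d^2/T$. Define $b(t)\ge d$ by
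$$b^2=d^2+\overline{\rho^2}+T\tau^{-2}\mathcal D .$$
Then $\mathbb Eb^2\le Cd^2$. So there is $t$ in the support of $\phi$ with $|H(t)|\ge c\,b(t)/\log T$. Fix this $t$.

The functions $\chi$, $\chi+\psi/5$ and $\chi+\tau\psi'/5$ are probability densities bounded by $2\chi$. Let $\nu_0,\nu_1,\nu_2$ be the corresponding laws of $P(t+\sigma)$. On $[t,t+4\tau]$ the oscillation of $z$ is at most $C\tau b$. Hence, for some $C_3$,
$$|\bar v_i|\le r,\qquad\int|g|\,d\nu_i\le C_3b,\qquad\int|v-\bar v_0|^2d\nu_i\le\tau^2(C_3b)^2 .$$
Because $\delta\le\Delta$ and $\Delta\ge0$, we also have
$$\delta(\nu_i,\nu_j)\le4\mathcal D(t)\le\frac{4\tau^2b^2}{T}.$$
By (3.14), $\bar g_1-\bar g_0=H/5$ and $\bar v_2-\bar v_0=\tau H/5+O(b)$. As $\tau\ge c\sqrt T$, it follows that
$$\langle\bar g_1-\bar g_0,\bar v_2-\bar v_0\rangle\ge\frac\tau{25}|H|^2-Cb^2\ge\kappa\tau(C_3b)^2,\qquad\kappa=\frac{c}{\log^2T}.$$

Apply Lemma 3.4 with $C_3b$ in place of $d$. For large $T$ we have $\tau\ge\kappa^{-m}$, so one of the two remaining conditions must fail:
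$$r>\kappa^m\qquad\text{or}\qquad\frac{4\tau^2b^2}{T}>\frac{\kappa^m\tau^2(C_3b)^3}{r}.$$
In the first case $\ell(I)\le1\le\kappa^{-m}r$. In the second, $\ell(I)\le Tb\le C\kappa^{-m}r$. □

We can now prove the main convergence result.

**Theorem 3.6** *Assume (F1)–(F5), and let $K$ and $F$ be subanalytic. Let $u^*$ be the limit of a sequence generated by Algorithm 1. Suppose that (M) holds at $u^*$, as it does under the hypotheses of Theorem 3.3. Then $\sum_k|u_{k+1}-u_k|<\infty$.*

*More precisely, for every $q>1$ satisfying (2.1) there are $C,M$ such that, for $N\ge2$,*
$$|u_N-u^*|\le\sum_{k\ge N}|u_{k+1}-u_k|\le C\,N^{-1/(q-1)}\log^MN .\tag{3.15}$$
*In particular, $\min_{N\le k\le2N}|u_{k+1}-u_k|\le CN^{-q/(q-1)}\log^MN$.*

*Proof* For large real $N$ put $\eta_N=2C_0\log^{2m}(2+N)\,r(N)$. By Lemma 3.2, $\eta_N\le1/6$. We claim that
$$\ell([3N,4N])\le\eta_N .\tag{3.16}$$

Suppose not. Then $\eta_N>0$, and some interval $I_0\subset[3N,4N]$ has $\ell(I_0)=\eta_N$. We use a doubling argument, as in [9]. Given $I_j$ with $\ell(I_j)=\eta_N$, cut $3I_j$ into six equal parts. If one part has $\ell>\eta_N$, choose inside it an interval $I_{j+1}$ with $\ell(I_{j+1})=\eta_N$.

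The lengths at least halve at each stage and $\rho$ is bounded, so the process stops at some interval $I$. This interval satisfies
$$\ell(I)=\eta_N,\qquad\ell(3I)\le6\eta_N\le1,\qquad|I|\le N,\qquad3I\subset[N,6N].$$
Lemma 3.5 gives $\eta_N\le\eta_N/2$, which is absurd. This proves (3.16).

Let $B(N)=(N^{-1}\log^{2m}N)^{1/(q-1)}$. By Lemma 3.2 and (3.16),
$$r(4N)^q\le C\min_{[3N,4N]}\rho\le\frac{C\eta_N}{N}\le CB(N)^{q-1}r(N).$$
Thus $y=r/B$ satisfies $y(4N)\le Cy(N)^{1/q}$, so $y$ is bounded. Returning to (3.16), we find
$$\int_{3N}^{4N}\rho\le CN^{-1/(q-1)}\log^MN,\qquad M=\frac{2mq}{q-1}.$$
Sum this over a geometric sequence of values of $N$ with ratio $4/3$. Since $|u_{k+1}-u_k|\le\rho_k$, $h_k\asymp1$ and $t_k\asymp k$, we obtain (3.15). □

**Corollary 3.7** *Assume (F1)–(F5), with $F$ real-analytic and $K$ semialgebraic. Suppose that a sequence generated by Algorithm 1 has infinite length, and let $u^*$ be its limit.*

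(a) *If $K$ has interior points, then $A(u^*)=0$.*

(b) *If $F$ is pseudomonotone on a neighbourhood of $u^*$, in particular if $u^*\in\operatorname{int}K$, then $A(x)=O(|x-u^*|^3)$.*

*Proof* The point $u^*$ minimizes $F(u^*,\cdot)$ on $K$, so $\langle A(u^*),y-u^*\rangle\ge0$ on $K$. If $K$ has interior points and $A(u^*)\ne0$, this inequality is strict somewhere, which is (N1). If the conclusion of (b) fails, then (N2) holds. In either case Theorems 3.3 and 3.6 give finite length. □

The proof of (a) also gives a statement that needs no differentiability of $A$.

**Corollary 3.8** *Let $K$ be closed, convex and subanalytic with nonempty interior. Let $A:\mathbb R^n\to\mathbb R^n$ be Lipschitz, subanalytic and pseudomonotone on $K$. Suppose that the variational inequality has a solution and that $A$ vanishes at no solution. Then every run of Algorithm 1 satisfies (1.1) and (3.15).*

## 4 Illustrations

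All examples are variational inequalities, with $F(x,y)=\langle A(x),y-x\rangle$. Fix any parameters allowed in Algorithm 1. Let $J(x_1,x_2)=(-x_2,x_1)$, and for $q\ge2$ let
$$\varphi(r)=\frac{\eta r^q}{1+r^{q-1}},$$
where $\eta>0$ is small.

**Lemma 4.1** *Let $K=\mathbb R^2$. Let $A$ be Lipschitz and pseudomonotone, vanish only at $0$, and satisfy $|A(x)|\le\varphi(|x|)$. Start from $u_{-1}=u_0=v_0\ne0$. If $\eta$ is small enough, then $0\ne u_k\to0$ and*
$$|s_k|+|v_k-u_k|+|z_k-u_k|\le C|u_k|^q .$$
*Moreover, $g_k=A(v_k)$, and for large $k$*
$$|z_k|^2-|z_{k+1}|^2\le2h_k\langle g_k,v_k\rangle+C|g_k||z_k|^q .\tag{4.1}$$

*Proof* Here $u_{k+1}=w_k-\lambda_kA(v_k)$ and $v_{k+1}=w_{k+1}-\lambda_{k+1}A(v_k)$. Put $\bar\lambda=\lambda_0+\sum p_k$ and $\varphi_k=\varphi(|u_k|)$. Choose $\eta$ so small that $\varphi(|x|)$ and $\varphi(|x'|)$ are within a factor $2$ whenever $|x'-x|\le8\bar\lambda\varphi(|x|)$.

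Suppose that $|s_{k-1}|$ and $|v_k-u_k|$ are at most $8\bar\lambda\varphi_k$, as they are for $k=0$. Since $\alpha_k\le\frac14$, we get $|s_k|\le4\bar\lambda\varphi_k$ and $|v_{k+1}-u_{k+1}|\le3\bar\lambda\varphi_k$. Also $\varphi_k\le2\varphi_{k+1}$, so the induction closes and $u_k\neq0$. Convergence follows from Lemma 3.2. Finally, the left side of (4.1) is at most $2h_k\langle g_k,z_k\rangle$. □

**Example 4.2** (Third order is the threshold) For odd $q\ge3$ let $A(x)=\varphi(|x|)Jx/|x|$. This field is real-analytic and Lipschitz. It is pseudomonotone, being a positive multiple of $Jx$ away from $0$. It vanishes to order exactly $q$ and satisfies (2.1).

Since $\langle g_k,v_k\rangle=0$, (4.1) gives $|z_k|^2-|z_{k+1}|^2\le C|z_k|^{2q}$. The increments of $|z_k|^{2-2q}$ are therefore bounded above, and
$$|u_k|\ge ck^{-1/(2q-2)},\qquad|s_k|+|s_{k-1}|\ge c|g_k|\ge ck^{-q/(2q-2)} .$$
So (1.1) fails, already for $q=3$, and the general rate in Lemma 3.2 is attained. As $q$ is arbitrary, no exponent $a<2$ makes $\sum|u_{k+1}-u_k|^a$ finite for all analytic pseudomonotone problems.

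**Example 4.3** (The neighbourhood in (N2) is needed) On $K=\{(x,t)\in\mathbb R^2\times\mathbb R:t\ge0\}$ let
$$A(x,t)=\eta\,\frac{t+|x|^2}{1+|x|^2+t^2}\,(Jx,1).$$
This field is analytic and Lipschitz. The scalar factor is positive on $K\setminus\{0\}$, the bifunction of $(Jx,1)$ is antisymmetric, and $\langle A(u),u\rangle\ge0$ on $K$. Hence $A$ is pseudomonotone on $K$.

Start as in Lemma 4.1 in the plane $t=0$. By induction, $H_k=K$ and the iterates are those of Example 4.2 with $q=3$. The length is infinite, although $DA(0)\ne0$.

**Example 4.4** (The exponent in (3.15) is optimal) For odd $q\ge3$ let $A_0(x)=\varphi(|x|)x/|x|$. The field $(A_0(x),1)$ on the half-space above satisfies (N1), and $(A_0(x),t)$ on $\mathbb R^3$ satisfies (N2). Both are monotone and analytic, with an error bound of order $q$.

Started as above, both produce the planar iterates for $A_0$. Lemma 4.1 gives $|u_{k+1}|\ge|u_k|-C|u_k|^q$, and so $|u_k|\ge ck^{-1/(q-1)}$.

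**Example 4.5** (No monotone rescaling) Let $K$ be the closed unit ball of $\mathbb R^2\times\mathbb R$. Put $\psi(x)=x_1^2x_2^2$ and
$$A_0(x)=Jx+\psi(x)x,\qquad A(x,t)=(A_0(x),t^3).$$
For $0<|x|\le1$ and $h\in\mathbb R^2$, let $a=\langle x,h\rangle$, $\Phi=\langle A_0(x),h\rangle$ and $\psi_\theta=\langle\nabla\psi,Jx\rangle$. Then $|\psi_\theta|\le\min\{1,2\sqrt\psi\,|x|^2\}$. Expanding $h$ in the basis $x,Jx$ gives
$$|x|^2\langle DA_0(x)h,h\rangle\ge\psi(5-\psi_\theta)a^2+\psi_\theta a\Phi\ge-\tfrac14|x|^4\Phi^2 .$$
It follows that $\langle DA(u)h,h\rangle\ge-\frac12\langle A(u),h\rangle^2$ for $u\in K$ and $h\in\mathbb R^3$. Gronwall's lemma along segments shows that $A$ is pseudomonotone on $K$. The only solution is $0$, where (N2) holds and the best order in (2.1) is $3$.

Suppose that $\pi A$ were monotone near $0$ for some positive function $\pi$. In the plane $t=0$ take $x=(\sigma,0)$ and $y=(\sigma/4,\sigma/4)$, with $\sigma>0$ small. Monotonicity for the pairs $(x,y)$ and $(y,Jx)$ gives
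$$\pi(x)\le\big(1-\tfrac12\psi(y)\big)\pi(y)<\big(1+\tfrac12\psi(y)\big)\pi(y)\le\pi(Jx).$$
Since $A_0$ commutes with $J$, four such steps give $\pi(x)<\pi(x)$. Thus Theorem 3.6 applies to this problem, although no positive rescaling makes it monotone near the solution.

## 5 Conclusion

The inertial Popov iterates can have infinite length on an analytic pseudomonotone problem. For a semialgebraic feasible set, and with pseudomonotonicity on a neighbourhood of the limit, this happens only when the diagonal gradient vanishes there to third order. Otherwise pseudomonotonicity improves to (M), which gives finite length and doubles the general convergence exponent, up to a logarithmic factor. The finite-length theorem is restricted to finite dimension. We have not determined whether the logarithm in (3.15) can be removed, or how far the $C^3$ assumption in (N2) can be weakened.
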